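# Near-Optimal Failure-Independent Protection of Unit Connections: One Backup Path for Arc Failures, Two for Link Failures

Claude

*Autonomous unpublished manuscript*

Experiments suggest that failure-independent path protection needs little more capacity than complete rerouting, but the bounds behind them allow a connection to be split over many paths. In this article we give a worst-case guarantee without splitting. We consider networks in which both directions of a link have the same cost, connections have unit volume, and one failure occurs at a time. Every connection is routed on a shortest path. It receives one backup path if single arcs can fail, and two backup paths if whole links can fail, and its reaction does not depend on the failure. We prove that the capacity needed costs $O(\log\log n)$ times that of complete rerouting, where $n$ is the number of nodes. For planar networks, and all networks without a Petersen minor, the ratio is bounded by a constant. The construction also yields a randomized polynomial-time $O(\log\log n)$-approximation algorithm for both problems.

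**Keywords:** failure-independent path protection; complete rerouting; nonbifurcated routing; approximation algorithms

## 1. INTRODUCTION

A backbone network must keep its connections alive when equipment fails, and the spare capacity needed for this is expensive. The cheapest conceivable method is complete rerouting, which recomputes all routes after each failure and splits traffic freely. It serves mainly as a benchmark. An operator would rather have each connection use one path and react to every failure in the same preplanned way.

Stidsen, Petersen, Spoorendonk, Zachariasen and Rasmussen [15] asked how much this simplicity costs. They solved the linear relaxation of Failure Independent Path Protection (FIPP) for eight networks with unit demands, and found it to be within a few percent of complete rerouting. They also pointed out that the gap will grow when connections may not be split, and left that problem for future work.

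The difficulty is easy to describe. A failure-independent backup must bypass every part of its primary path at once. One failure on a busy link therefore activates many detours that this failure does not require. Detours that could share capacity under failure-dependent protection may now be in use simultaneously.

In this article we show that this effect is small in every network with symmetric costs and unit connections. We treat both failure variants of [15]. For single arc failures we solve the original, nonbifurcated FIPP problem approximately. For single link failures we use two backup paths, which is the smallest possible number when primaries are shortest paths. In both variants we prove the following.

- Any protection of the shortest-path loads by whole cycles can be converted into failure-independent path protection, losing only a constant factor in cost (Theorem 1).
- The cost is $O(\log\log n)$ times that of complete rerouting in all networks (Theorem 2).
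- The cost is $O(1)$ times that of complete rerouting in networks without a Petersen minor (Theorem 3).

We do not obtain these bounds for link failures with a single backup path. The constants are large, and we have not tried to optimize them.

Section 2 defines the protection methods and discusses earlier work. Section 3 develops the structures on which the backups are built. Section 4 presents the algorithm that assigns connections to them. Section 5 compares the resulting cost with complete rerouting. Section 6 lists open problems, and Section 7 concludes.

## 2. PATH PROTECTION METHODS

The network is a simple connected graph $G=(V,E)$ with $n$ nodes and $m$ links, which we also call edges. An edge $e$ consists of two opposite arcs, and one unit of capacity on either arc costs $c_e>0$. For a subgraph or a list of subgraphs, $c(\cdot)$ denotes the total edge cost. For a path $P$, the subpath between nodes $x$ and $y$ is $P[x,y]$.

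We are given a list $K$ of connections. Connection $k$ sends one unit from $o_k$ to $d_k$, and several connections may have the same end nodes. We assume that no bridge separates $o_k$ from $d_k$, since protection is otherwise impossible.

We break ties once, by a small perturbation of the costs, so that shortest paths are unique. This affects only the constants below. The *primary* $P_k$ is the shortest path from $o_k$ to $d_k$. Two primaries that meet therefore intersect in a path. Let $u_e$ be the number of primaries containing $e$. The non-failure cost is

$$\mathrm{NF}=\sum_{k}c(P_k)=\sum_e c_eu_e .$$

### 2.1. *Two Failure-Independent Methods*

**Arc failures.** Connection $k$ has one directed backup path that uses no arc of $P_k$. It switches to this path whenever an arc of $P_k$ fails. This is FIPP in the single arc failure variant of [15].

**Link failures.** Connection $k$ has two backup paths that are edge disjoint from each other, although they may share edges with $P_k$. Whenever a link of $P_k$ fails, the signal is sent on both, and at least one copy arrives. We call this *twin protection*. A source that learns which backup survived may use only that one, which gives segment backup path protection in the sense of [15], with two segments.

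One backup would not suffice in the second variant. Take a path $o,a,b,d$ with edges of cost 1, and add edges $ob$ and $ad$ of cost 3. The network is bridgeless, but deleting the edges of the shortest path separates $o$ from $d$.

In both methods, the capacity of an arc is its primary load plus the largest backup load caused by one failure. Primary capacity is never released.

### 2.2. *Comparing Protection Methods*

Let $\mathrm{CR}$ be the cost of complete rerouting [14] in the failure variant under consideration. This is the least cost of arc capacities that admit a fractional routing of all connections after any one failure. It is the value of a linear program of polynomial size. We have $\mathrm{NF}\le\mathrm{CR}$, and both methods above cost at least $\mathrm{CR}$, whatever primaries are used.

We also need an intermediate benchmark. A *cycle cover* is a list $\mathcal C$ of cycles, with repetitions allowed, such that every edge $e$ lies on at least $u_e$ of them. Clearly $\mathrm{NF}\le c(\mathcal C)$. A cycle cover describes local protection by rings, or by *p*-cycles without straddling links [8].

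### 2.3. *Related Approaches*

Most work on shared backup paths uses integer programming or heuristics, such as successive survivable routing [12] and path-protecting *p*-cycles [11]. The pricing problem of the FIPP relaxation is strongly $\mathcal{NP}$-hard [15], and several failure-independent design problems in directed graphs are $\mathcal{NP}$-hard [16].

The closest approximation result is due to Chekuri, Gupta, Kumar, Naor and Raz [5]. They give a constant-factor algorithm for adding backup capacity to a given primary network. Their restoration is local, so a failure activates only the detour around the failed edge. Bejerano et al. [4] protect a single connection by a chain of detours. Cohen and Nakibly [6] study the maximization of restorable throughput under given capacities. We know of no published sublogarithmic guarantee for either method of Section 2.1.

Three of our tools have familiar origins. The charging of shortcuts in Section 3.2 follows the analysis of greedy spanners in planar graphs [2]. Section 4.4 is modeled on deferred acceptance [7]. Grouping loads by powers of two, as in Section 5.2, is also used in [5].

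## 3. RESERVES AND TRACKS

In this section we first reduce the problem to finding subgraphs that connections can share. We then replace the cycles of a cover by nearly shortest paths, called tracks, and study how a primary can meet a track. Finally we show how connections on one track can share capacity even when their primaries meet elsewhere.

### 3.1. *From Reserves to Backup Paths*

A subgraph *protects* an edge if the edge lies on a cycle of the subgraph. A *reserve* is a subgraph together with a set of connections, its *subscribers*, such that no edge of $G$ lies on the primaries of more than three subscribers. A reserve with one subscriber is *private*. A list $\mathcal R$ of reserves is *complete* if, for every $k$, each edge of $P_k$ is protected by a reserve to which $k$ subscribes.

Suppose that $\mathcal R$ is complete, and let $G_k$ be the union of $P_k$ and the reserves of $k$. No bridge of $G_k$ separates $o_k$ from $d_k$. By Menger's theorem, $G_k$ contains twin backups.

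It also contains a backup for arc failures. Let $W$ be the set of nodes reachable from $o_k$ in $G_k$ without using an arc of $P_k$. Every edge of $G_k$ that leaves $W$ is traversed outwards by $P_k$. Hence $P_k$ never enters $W$, and there is at most one such edge. If $d_k\notin W$, this edge would be a separating bridge.

Now install $2u_e$ units on both arcs of each edge $e$, and three more units for every reserve containing $e$. The connections affected by a failure have a common primary edge, so at most three of them subscribe to any one reserve. The backups of a connection use each edge at most once. The capacity is therefore sufficient, and we have the following.

**Lemma 1.** *A complete list $\mathcal R$ of reserves gives solutions for both methods of Section 2.1 of cost at most $4\,\mathrm{NF}+6c(\mathcal R)$.*

### 3.2. *Tracks*

A *track* is a path $T$ such that

$$c(T[x,y])\le 4\operatorname{dist}(x,y)\qquad\text{for all nodes }x,y\text{ of }T, \tag{1}$$

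together with a cycle containing $T$, called its *home*.

To obtain tracks from a cycle $C$, we maintain an edge set $Y$ in which all degrees are even. Initially $Y=C$. While $Y\neq\emptyset$, traverse a cycle of $Y$ from some node back to that node. Call a subwalk *slack* if it costs more than four times the distance between its ends. The whole walk is slack, so there is a minimal slack subwalk $M$.

Let $M'$ be the shortest path between the ends of $M$. It contains no inner node of $M$, since otherwise one of the two resulting parts of $M$ would be slack. Thus $H=M\cup M'$ is a cycle. We output three tracks with home $H$: the path $M'$, the path $M$ without its first edge, and the path $M$ without its last edge. Then we replace $Y$ by the symmetric difference of $Y$ and $H$.

This step lowers $c(Y)$ by at least $\frac34c(M)$, while $c(H)\le\frac54c(M)$. The homes, counted once per track, therefore cost at most $5c(C)$ in total.

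Every edge of $C$ belongs to some $H$. It then lies on one of the three tracks, unless $M$ consists of this edge alone, in which case it lies on no primary. We apply the procedure to every cycle of a cover and take five copies of each track.

**Lemma 2.** *A cycle cover $\mathcal C$ gives a list of tracks whose homes cost at most $25c(\mathcal C)$ in total, such that every edge $e$ lies on at least $5u_e$ tracks.*

We picture each track as drawn from left to right. Different copies count as different tracks.

### 3.3. *Soft and Hard Edges*

Put $\Lambda=2500$. A nontrivial subpath $I$ of a primary is *cheap* if some subgraph of cost at most $\Lambda c(I)$ protects all edges of $I$. This is tested by finding two edge disjoint paths of least cost between the ends of $I$, with the edges of $I$ free of charge.

An edge of $P_k$ is *soft for $k$* if it lies in a cheap subpath of $P_k$. Otherwise it is *hard for $k$*.

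Let $J$ be a nonempty set of edges that are consecutive in the sequence of hard edges of $P_k$. The *extension* of $J$ is the longest subpath of $P_k$ whose hard edges are exactly $J$.

Let $X$ be an extension or all of $P_k$. Its soft edges can be covered by cheap subpaths of $X$, and a minimal such cover uses each edge at most twice. So there is a subgraph $D(X)\supseteq X$ that protects all soft edges of $X$ and satisfies

$$c(D(X))\le(2\Lambda+1)\,c(X). \tag{2}$$

We give every connection the private reserve $D(P_k)$. From now on only hard edges need protection.

Let $f$ be hard for $k$, and let $x,y$ be nodes of $P_k$ on a track $T$ with no other node of $P_k$ between them on $T$. Suppose that $f\in P_k[x,y]$. Unless $T[x,y]$ is the edge $f$ itself, the paths $T[x,y]$ and $P_k[x,y]$ form a cycle. By (1) this cycle costs at most $5c(P_k[x,y])$, which would make $f$ soft. So $T$ passes from one component of $P_k-f$ to the other only by traversing $f$.

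**Lemma 3.** *Let $f$ be hard for $k$, and let $x,y$ be nodes common to $P_k$ and a track $T$. Then $f\in P_k[x,y]$ if and only if $f\in T[x,y]$.*

In particular, the hard edges of $k$ on $T$ are consecutive among the hard edges of $P_k$, and they occur in the same order on both paths, up to reversal.

We need three more notions for a fixed track $T$.

- A *chord* $\beta$ is a subpath of a primary that has both ends on $T$, has no inner node on $T$, and is not an edge of $T$. Its *span* is the subpath of $T$ between its ends, and its *size* $s(\beta)$ is the cost of the span. The chord and its span form a cycle of cost at most $\min\{5c(\beta),2s(\beta)\}$.
- A nontrivial subpath $U$ of $T$ is *closed* if some subgraph of cost at most $6c(U)$ protects all its edges.
- The *range* $\operatorname{ran}(k)$ is the smallest subpath of $T$ that contains all nodes of $P_k$ on $T$.

Suppose that a closed subpath $U$ contains an edge $f$ that is hard for $k$. We show that $U$ hardly overlaps the range of $k$. Let $I$ be the longest subpath of $P_k$ that contains $f$, has both ends on $T$, and uses no edge of $T$ outside $U$. It consists of edges of $U$ and of chords, so it is protected at cost at most $6c(U)+5c(I)$. It is not cheap, and hence

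$$(\Lambda-5)\,c(I)<6c(U).$$

Assume that $P_k$ traverses $f$ from left to right. By Lemma 3, all later nodes of $P_k$ on $T$ are to the right of $f$. If $I$ contains all of them, it contains the right end of $\operatorname{ran}(k)$. Otherwise the edge following $I$ is an edge of $T$ outside $U$, so $I$ ends at or beyond the right end of $U$. The same holds on the left.

Thus two nodes of $I$ enclose $U\cap\operatorname{ran}(k)$ on $T$. By (1), this intersection costs at most $4c(I)$. Since $24/(\Lambda-5)<1/100$, we obtain the following.

**Lemma 4.** *If a closed subpath $U$ contains a hard edge of $k$, then $c(U\cap\operatorname{ran}(k))<c(U)/100$.*

### 3.4. *Sharing on a Track*

Connections that need different edges of a track cannot simply subscribe to its home, because their primaries may meet elsewhere. We now show that such meetings create new cycles, which the connections can pay for.

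A *team* on a track $T$ is a set of connections with the following data. Member $i$ has a *core* $J_i$, which is a nonempty set of consecutive hard edges of $P_i$, all on $T$. Its extension is $X_i$, and it has a *budget* $b_i\ge c(X_i)$. We require two conditions.

**(T1)** If an edge of $J_j$ lies on $P_i$ and $i\ne j$, then it is a soft edge of $X_i$.

**(T2)** If the hard edge of $P_i$ just before or just after $X_i$ lies on $T$, then it lies in a closed subpath of cost at most $b_i$ that contains no edge of $J_i$.

**Connectors.** Suppose that $P_i$ and $P_j$ share an edge, and put $b=\max\{b_i,b_j\}$. We claim that $P_i\cup P_j$ contains a path of cost at most $5b$ from a node of $J_i$ to a node of $J_j$. We call it a *connector*.

Let $I_i$ be the subpath of $P_i$ from the first to the last edge of $J_i$, and define $I_j$ likewise. If they meet, the claim is clear. Otherwise consider the path that joins them in the tree $P_i\cup P_j$. It consists of a subpath $Z_i$ of $P_i$ and a subpath $Z_j$ of $P_j$. By symmetry assume that $\ell=c(Z_i)\ge c(Z_j)$. Then $Z_i$ starts at an end of $I_i$.

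Continue the joining path along $I_j$ to an end of $I_j$. This gives a path $Z$ of cost at most $2\ell+b$ with both ends on $T$. The union of $Z$ and the subpath of $T$ between its ends costs at most $5(2\ell+b)$. It protects every edge of $Z$ that is not on $T$.

If $\ell\le b$, we are done. Otherwise the part $Z^*$ of $Z_i$ outside $X_i$ costs at least $\ell-b$ and begins with a hard edge $f$. There are two cases.

- If $f\notin T$, then Lemma 3 shows that no edge of $Z^*$ lies on $T$.
- If $f\in T$, take the closed subpath $U$ given by (T2). By Lemma 4 it extends beyond $\operatorname{ran}(i)$, necessarily on the side away from $J_i$. By Lemma 3 it contains every edge of $Z^*$ on $T$.

In either case $Z^*$ is protected at cost at most $5(2\ell+b)+6b$. It is not cheap, so $\Lambda(\ell-b)<10\ell+11b$. Hence $\ell<2b$ and $c(Z)\le5b$, as claimed.

**New cycles.** Number the members so that $b_1\ge b_2\ge\cdots$. Let $F_i$ consist of the members $j\ge i$ whose primaries share an edge with $P_i$. Let $x$ and $y$ be the leftmost and rightmost nodes in the cores of $F_i$, and let them belong to members $l_i$ and $r_i$.

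Let $W_i$ be the union of the extensions of $i,l_i,r_i$ and the connectors from $i$ to $l_i$ and to $r_i$. It is connected and costs at most $13b_i$. Put

$$R_i=T[x,y]\cup W_i\cup D(X_i)\cup D(X_{l_i})\cup D(X_{r_i}).$$

By (1) and (2), $c(R_i)=O(b_i)$.

Let $j\in F_i\setminus\{i,l_i,r_i\}$ and $f\in J_j$. If $f\notin W_i$, then $f$ lies on a cycle of $T[x,y]\cup W_i$. If $f\in W_i$, then by (T1) it is a soft edge of one of the three extensions. In both cases $R_i$ protects $f$.

**Subscriptions.** Let $H$ be a subgraph that protects all cores. Member $j$ subscribes to $R_i$ for the largest $i$ with $j\in F_i\setminus\{i,l_i,r_i\}$. If there is no such $i$, it subscribes to $R_0=H$.

Suppose that four subscribers of some $R_h$ have a common primary edge, and let $i$ be the first of them. Then $i>h$, and the other three belong to $F_i$. One of these is neither $l_i$ nor $r_i$, so it subscribes to a subgraph of index at least $i$. This is a contradiction, and each $R_h$ is a reserve.

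**Lemma 5.** *If $H$ protects all cores of a team, then every member can be given a reserve that protects its core, at total cost $c(H)+O(\sum_i b_i)$.*

## 4. ASSIGNMENT ALGORITHM

It remains to distribute the hard edges over teams. The algorithm has two rounds. The first round is greedy, and its budgets also pay for dividing the tracks into cells on which the remaining primaries behave like intervals. The second round assigns these intervals.

### 4.1. *The Greedy Round*

Suppose that track $T$ contains a hard edge of $k$. The *hull* of $k$ on $T$ is the subpath $q$ of $P_k$ from the first to the last such edge. Hulls on different tracks are regarded as different. The *base* of $q$ is the subpath of $T$ between the ends of $q$. Its cost lies between $c(q)$ and $4c(q)$. By Lemma 3, it contains all hard edges of $q$ and all nodes of $q$ on $T$.

The round accepts some of the hulls. A hull is *blocked* if one of its hard edges is also a hard edge of another accepted hull on the same track.

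We scan all hulls in order of nonincreasing cost. A hull $q$ of connection $k$ is skipped if it is blocked, or if all its hard edges already lie in accepted hulls of $k$. Otherwise $q$ becomes a *leader*. Consider the unblocked hulls of $k$ that share an edge with $q$ and cost at most $c(q)$. We accept $q$, one of these hulls reaching farthest towards $o_k$, and one reaching farthest towards $d_k$. Each newly accepted hull $Q$ gets the *weight* $w(Q)=c(q)$.

A connection has at most one hull per track, so accepted hulls on the same track have no hard edge in common.

The leaders of $k$ are edge disjoint. Indeed, a later leader that shared an edge with $q$ would have been a candidate when $q$ was processed. It would then be covered by the hulls accepted with $q$, and so be skipped. Consequently

$$\sum_{Q\text{ accepted}}w(Q)\le3\,\mathrm{NF}. \tag{3}$$

A hull accepted with $q$ contains no other leader of $k$, since an earlier one is too long and a later one would have been skipped. Thus an accepted hull through an edge $e$ of $P_k$ belongs to the leader containing $e$, or to the nearest leader on either side. There are at most nine such hulls. Each edge of $P_k$ therefore lies in the extensions of at most 18 accepted hulls of $k$.

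The accepted hulls on a track form a team, with their hard edges as cores and with $b_i=c(X_i)$. Condition (T2) is vacuous. For (T1), let an edge of $J_j$ lie on $P_i$. It is not hard for $i$. By Lemma 3, every hard edge between it and $J_i$ lies on $T$ and hence in $J_i$. So the edge belongs to $X_i$.

By Lemmas 2 and 5, all accepted hulls receive reserves at total cost $O(c(\mathcal C))$.

Call a hard edge of $k$ *open* if it lies in no accepted hull of $k$. Call a hull of $k$ *open* if it contains such an edge. An open hull was blocked when it was scanned. We have shown the following.

**Lemma 6.** *The hard edges that are not open can be protected by reserves of total cost $O(c(\mathcal C))$. Every open hull $q$ has a hard edge in common with an accepted hull $Q$ on the same track such that $w(Q)\ge\max\{c(q),c(Q)\}$.*

### 4.2. *Dividing a Track into Cells*

An open hull may leave its track and return, passing over edges that other connections need. We remove this obstacle by partitioning the edges of each track $T$ into *cells*. Each cell has a *home*, which protects a subpath of $T$ containing the cell. Initially there is one cell, and its home is that of $T$.

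Consider all pairs $(q,\beta)$, where $q$ is an open hull on $T$ and $\beta$ is a chord contained in $q$. The chord lies between two consecutive hard edges $f^-$ and $f^+$ of $q$. By Lemma 3, its span lies between them on $T$.

We scan the pairs in order of nonincreasing $s(\beta)$. If $f^-$, $f^+$ and at least one edge of the span belong to the same cell $\alpha$, we *carve* $\alpha$ as follows. Let $U(\beta)$ be the union of the spans of all chords that have size at most $s(\beta)$ and whose spans share an edge with that of $\beta$. The edges of $\alpha$ in $U(\beta)$ are moved to a new cell. The remaining edges keep the name $\alpha$.

The subpath $U(\beta)$ is covered by at most three of these spans. The corresponding cycles form the home of the new cell and cost at most $6s(\beta)$. Hence $U(\beta)$ is closed, and

$$s(\beta)\le c(U(\beta))\le3s(\beta). \tag{4}$$

Now let $\alpha$ be a final cell. We derive three properties.

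First, let $g\notin\alpha$ lie between two edges of $\alpha$ on $T$. Consider the carving that separated $g$ from the edges of $\alpha$. Its subpath cannot contain all of $\alpha$ and miss $g$. So it contains $g$ and no edge of $\alpha$.

Second, suppose that two edges of $P_k$ belong to $\alpha$ and that a hard edge of $k$ between them does not. By Lemma 3 and the first property, this hard edge lies in a closed subpath contained in $\operatorname{ran}(k)$. This contradicts Lemma 4.

Third, let $f^-,f^+\in\alpha$ be consecutive hard edges of an open hull $q$ of $k$, and let $g\in\alpha$ lie between them on $T$. Suppose that $g$ is not on the part of $q$ between them. Then $g$ lies in the span of a chord $\beta$ of that part, and the pair $(q,\beta)$ caused a carving. The span lies in $\operatorname{ran}(k)$ and accounts for at least a third of $c(U(\beta))$. By Lemma 4, $U(\beta)$ contains no hard edge of $k$. So the carving separated $g$ from $f^-$, a contradiction.

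**Lemma 7.** *Every final cell $\alpha$ has the following properties.*

*(a) An edge outside $\alpha$ that lies between two edges of $\alpha$ on $T$ belongs to a closed subpath containing no edge of $\alpha$.*

*(b) If two edges of $P_k$ belong to $\alpha$, then so does every hard edge of $k$ between them.*

*(c) If two hard edges of an open hull belong to $\alpha$, then every edge of $\alpha$ between them on $T$ also lies between them on the hull.*

### 4.3. *The Cost of the Cells*

Cells can be nested to great depth, so we must show that their homes are affordable. Let $\Sigma$ be the sum of $s(\beta)$ over all carvings on all tracks.

Chords that carve the same cell have edge disjoint spans. Otherwise the later span would lie in the subpath $U(\beta)$ of the earlier chord, where the cell no longer has any edges.

Consider a carving of a cell $\alpha$ by a pair $(q,\beta)$. Choose $Q$ as in Lemma 6, and let $h$ be a hard edge common to $q$ and $Q$. Let $t$ be the smallest of the numbers $w(Q),w(Q)/2,w(Q)/4,\dots$ that is at least $\max\{c(q),c(Q)\}$.

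Let $N(Q,t)$ be the subpath of $T$ formed by the nodes within distance $4t$, along $T$, of the base of $Q$. It costs at most $12t$ and contains the base of $q$. We distinguish two types of carving.

**Type 1: $\alpha$ is the initial cell, or was created by a chord of size greater than $12t$.** Fix $Q$ and $t$, and consider the moment when all pairs of size greater than $12t$ have been scanned. Every subpath used so far costs more than $N(Q,t)$, so it meets $N(Q,t)$ in a possibly empty prefix or suffix. By induction, every cell at this moment meets $N(Q,t)$ in a set of consecutive edges.

A type 1 carving associated with $(Q,t)$ has size at most $4t$ and occurs later. Its cell already exists at that moment and contains $f^-$ and $f^+$. So its span lies among the consecutive edges of that cell.

Spans of such carvings are therefore edge disjoint, whether their cells are equal or different. Their sizes sum to at most $12t$. Summing over $t$ and $Q$ and using (3), all type 1 carvings contribute at most $72\,\mathrm{NF}$.

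**Type 2: $\alpha$ was created by a chord $\beta'$ of size at most $12t$.** Put $U=U(\beta')$ and $\eta=c(U)/100$. By (4) and the choice of $t$,

$$\max\{c(q),c(Q)\}>t/2\ge c(U)/72>\eta. \tag{5}$$

We show that the span of $\beta$ lies within distance $2\eta$ of an end of $U$. Let $q$ belong to connection $k$ and $Q$ to connection $k'$. Since $f^-,f^+\in U$, the span lies in $U\cap\operatorname{ran}(k)$, which costs less than $\eta$ by Lemma 4. If $\operatorname{ran}(k)\not\subseteq U$, this intersection contains an end of $U$, and we are done.

Otherwise $h\in U$ and $c(q)<\eta$, so $c(Q)>\eta$ by (5). By Lemma 4, $U\cap\operatorname{ran}(k')$ costs less than $\eta$. Hence $\operatorname{ran}(k')\not\subseteq U$, and this second intersection contains an end of $U$. Both intersections contain $h$, which proves the claim.

The type 2 carvings of $\alpha$ have edge disjoint spans, so their sizes sum to at most $4\eta\le0.12\,s(\beta')$.

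Together, the two types give $\Sigma\le72\,\mathrm{NF}+0.12\,\Sigma$. Hence $\Sigma\le82\,\mathrm{NF}$, and we obtain the following.

**Lemma 8.** *The homes of all cells cost at most $25c(\mathcal C)+492\,\mathrm{NF}$ in total.*

### 4.4. *The Proposal Round*

A *piece* consists of an open hull and a final cell $\alpha$ that contains at least one of its hard edges. The *core* of the piece is the set of these hard edges in $\alpha$. They are consecutive by Lemma 7(b).

The *interval* of the piece is the subpath of the primary from the first to the last core edge. Its *shadow* is the set of edges of $\alpha$ from the first to the last core edge along the track. By Lemma 7(c), the shadow is contained in the interval.

All pieces are initially *live*. Each connection maintains a set of *anchors* among its open edges, initially empty. For each anchor, it considers its live pieces whose intervals contain the anchor. It *holds* the one reaching farthest towards $o_k$ and the one reaching farthest towards $d_k$. Ties are broken by a fixed order.

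The following steps are performed, one at a time, until neither applies.

1. If an open edge of $k$ is not an anchor and lies in no interval held by $k$, make it an anchor of $k$.
2. If the shadow of a held piece is contained in the union of the shadows of the other held pieces in its cell, discard that piece. It is no longer live.

Each step creates an anchor or discards a piece, so the number of steps is polynomial. We need two invariants.

First, a held piece remains held until it is discarded. Hence the union of the held shadows in a cell never shrinks.

Second, no live interval of $k$ contains two anchors of $k$. Indeed, suppose that a live interval contains an anchor and another edge $f$. Then one of the pieces held for that anchor also contains $f$, and step 1 does not apply to $f$.

By the second invariant, a held interval through an edge $e$ of $P_k$ belongs to the anchor $e$, or, if $e$ is not an anchor, to the nearest anchor on one side. So $k$ holds at most four intervals through $e$.

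Now let $f$ be an open edge of $k$. By Lemma 2, it lies in the core of a piece of $k$ on each of at least $5u_f$ tracks. If such a piece has been discarded, the first invariant shows that $f$ lies in a held shadow on that track, and hence in a held interval. There are at most $4u_f$ held intervals through $f$ in all.

So some piece of $k$ containing $f$ is always live. When the procedure stops, $f$ therefore lies in the interval, and hence in the core, of a piece held by $k$.

Finally, consider the held shadows in one cell. They are intervals in the left-to-right order of the cell, and none is covered by the others. If they are numbered by their left ends, the odd-numbered ones are pairwise disjoint, and so are the even-numbered ones.

**Lemma 9.** *Every open edge of $k$ lies in the core of a piece held by $k$. Every edge of $P_k$ lies in at most four intervals held by $k$. The held pieces of each cell form two groups, each with pairwise disjoint shadows.*

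### 4.5. *Building the Reserves*

We now turn each group of a cell $\alpha$ into a team. Let $J_i$ and $X_i$ be the core and extension of member $i$. By Lemma 9, the extensions of all held pieces cost at most $8\,\mathrm{NF}$ in total.

Condition (T1) holds. An edge of $J_j$ on $P_i$ is not hard for $i$, because the shadows are disjoint, and it lies in $X_i$ by Lemma 7(b).

For (T2), call a maximal subpath of $T$ without edges of $\alpha$ a *gap*. A gap is *inner* if there are edges of $\alpha$ on both sides. If a hard edge of $P_i$ next to $X_i$ lies on $T$, it lies in a gap. We then say that $i$ *points* to this gap, to the left or to the right.

Order the members that point to the right to a given gap by the positions of their cores, from left to right. Let $j$ immediately follow $i$ in this order. The soft part of $X_i$ leading from $J_i$ to the gap has its ends on $T$, on opposite sides of $J_j$. The subpath of $T$ between these ends, together with $D(X_i)$, protects $J_j$ at cost $O(c(X_i))$. We give this subgraph to $j$ as a private reserve.

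We do this for all gaps and both directions, and then remove the members so served. Each extension is charged at most twice.

At most one remaining member points to any gap in each direction. In particular, at most two point to gaps that are not inner. We give these members private copies of the home of $\alpha$ and remove them as well.

For each member that is left, let $b_i$ be $c(X_i)$ plus the costs of the gaps to which it points. Then (T2) follows from Lemma 7(a). The inner gaps lie in the home of $\alpha$, and each is counted at most twice.

By Lemma 5, the whole group is protected for a constant times the cost of its home and its extensions. Summing over all groups and using Lemma 8 gives $O(c(\mathcal C))$. Together with the reserves $D(P_k)$ and those of Lemma 6, this is a complete list, and Lemma 1 applies.

All steps take polynomial time, except that the number of iterations in Section 3.2 is bounded only by $O(c(C)/\min_e c_e)$ for each cycle $C$. We have proved the following.

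**Theorem 1.** *Consider unit connections routed on shortest paths, with consistent tie-breaking, in a network with symmetric positive costs. Every cycle cover $\mathcal C$ can be converted into nonbifurcated FIPP against single arc failures, and into twin protection against single link failures, at cost $O(c(\mathcal C))$. The primaries are unchanged. The running time is polynomial in the input size and in $\max_e c_e/\min_e c_e$.*

## 5. RESULTS

In this section we bound the cost of a cycle cover in terms of $\mathrm{CR}$. Let $\delta(W)$ denote the set of edges leaving a node set $W$. A vector $p\ge0$ on the edges is *balanced* if $p_f\le p(\delta(W)\setminus f)$ whenever $f\in\delta(W)$. We use four published results.

- **Seymour [13].** Every balanced vector is a nonnegative combination of incidence vectors of cycles. Such a combination can be found in polynomial time [3].
- **Alspach, Goddyn and Zhang [1].** In a graph without a Petersen minor, every balanced integer vector with even sum on each cut is a sum of incidence vectors of cycles.
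- **Jaeger [9].** The edges of a bridgeless graph can be covered by three subgraphs with even degrees. The proof is constructive and gives a polynomial-time algorithm.
- **Jain [10].** Suppose that a vector with entries in $[0,1]$ satisfies the cut constraints for given integer edge-connectivity requirements in a multigraph. Then a subgraph meeting the requirements, of at most twice the cost, can be found in polynomial time.

### 5.1. *A Lower Bound on Complete Rerouting*

Let $L$ be the optimal value of the following linear program.

minimize:

$$\sum_{e\in E}c_ep_e \tag{6}$$

subject to:

$$p(\delta(W)\setminus f)\ge u_f\qquad\forall\,W\subset V,\ f\in\delta(W) \tag{7}$$

$$p_e\ge u_e\qquad\forall\,e\in E \tag{8}$$

The program can be solved in polynomial time, since (7) asks for a flow of value $u_f$ between the ends of $f$ in $G-f$.

Take optimal capacities for complete rerouting, and let $x_e$ be the sum of the capacities of the two arcs of $e$. We check that $x+u$ satisfies (7). Consider the $u_f$ connections whose primaries contain $f$.

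Those that are not separated by $W$ cross $\delta(W)$ a second time, and are counted in $u(\delta(W)\setminus f)$. Those that are separated must be able to cross $\delta(W)\setminus f$ in their own direction when $f$, or its arc in that direction, fails. They are counted in $x(\delta(W)\setminus f)$. In both failure variants we get

$$\mathrm{NF}\le L\le\mathrm{CR}+\mathrm{NF}\le2\,\mathrm{CR}. \tag{9}$$

Next suppose that $p$ is feasible and that $p_f>\mu=p(\delta(W)\setminus f)$ for some $f\in\delta(W)$. We claim that $p_f$ can be lowered to $\mu$. Constraint (8) is preserved because $\mu\ge u_f$, and the constraints (7) for $f$ are unaffected.

For $g\ne f$, take an acyclic flow of value $u_g$ between the ends of $g$ in $G-g$, within the capacities $p$. If $g\in\delta(W)$, the flow on $f$ is at most $u_g\le p_g\le\mu$. Otherwise the net flow across $\delta(W)$ is zero, and again the flow on $f$ is at most $\mu$. This proves the claim. If $p$ is integral, so is $\mu$.

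**Lemma 10.** *Every minimal solution of (7)–(8), among real vectors or among integer vectors, is balanced.*

Below, $p$ is an optimal solution of (6)–(8). It is minimal, and hence balanced.

### 5.2. *General Networks*

We cover heavily and lightly loaded edges separately. Put $\tau=4\ln(4m)$.

Write $p$ as a combination of cycles with coefficients $z_C$. Take $\lfloor2z_C\rfloor$ copies of each cycle $C$, and independently one more with probability $2z_C-\lfloor2z_C\rfloor$. The expected number of chosen cycles through $f$ is at least $2u_f$. By the Chernoff bound, fewer than $u_f$ are chosen with probability at most $e^{-u_f/4}$.

The expected cost is $2L$. With probability at least $1/2$, the chosen cycles therefore cost at most $8L$ and cover every edge with $u_f\ge\tau$ often enough. We repeat the sampling until this happens.

For each integer $j\ge0$ with $2^j<\tau$, let $E_j=\{f:u_f\ge2^j\}$. The vector with entries $\min\{1,p_e/2^j\}$ costs at most $L/2^j$. It equals 1 on $E_j$, and by (7) it has sum at least 2 on every cut that contains an edge of $E_j$.

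Jain's theorem gives a subgraph with two edge disjoint paths between the ends of each $f\in E_j$. After adding $E_j$, this subgraph protects $E_j$ and costs at most $3L/2^j$. We delete its bridges and apply Jaeger's theorem, obtaining cycles of total cost at most $9L/2^j$ that cover $E_j$. Taking $2^{j+1}$ copies costs at most $18L$ and serves all edges with $2^j\le u_f<2^{j+1}$.

There are $O(\log\log n)$ values of $j$. So we have a cycle cover of cost $O(\log\log n)\,L$. By (9) and Theorem 1, both protection methods then cost at most $r\cdot\mathrm{CR}$, where $r=O(\log\log n)$.

To make the running time polynomial for arbitrary costs, first compute $\mathrm{CR}$. Raise all edge costs to at least $\mathrm{CR}/(m|K|)$, and lower them to at most $4r\cdot\mathrm{CR}$. No arc needs capacity above $|K|$ for complete rerouting, so its new cost is at most $3\,\mathrm{CR}$.

We run the algorithm, including the choice of primaries, with the new costs. The solution has integer capacities and new cost at most $3r\cdot\mathrm{CR}$, so it uses no edge whose cost was lowered. Its true cost is therefore at most $3r\cdot\mathrm{CR}$ as well.

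**Theorem 2.** *Consider unit connections in a network with symmetric positive costs. Nonbifurcated FIPP against single arc failures, and twin protection against single link failures, have solutions with shortest primaries that cost $O(\log\log n)\,\mathrm{CR}$. If the primaries may be chosen freely, a solution within the same bound can be found in expected polynomial time.*

In particular, for arc failures, symmetric costs and unit demands, the FIPP relaxation of [15] has integrality gap $O(\log\log n)$.

### 5.3. *Networks without a Petersen Minor*

Replace each edge $e$ by $\lceil3p_e\rceil$ parallel copies. For each $f$ with $u_f\ge1$, require $\lfloor6p_f\rfloor$ edge disjoint paths between its ends. Since $p$ is balanced, spreading $3p$ over the copies satisfies the cut constraints.

Jain's theorem gives an integer vector $y\le\lceil3p\rceil$ of cost at most $6L$. For every such $f$ and every cut containing it,

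$$y(\delta(W)\setminus f)\ge\lfloor6p_f\rfloor-\lceil3p_f\rceil\ge3p_f-2\ge u_f .$$

Thus $y+u$ is an integer solution of (7)–(8) of cost at most $7L$. Reduce it to a minimal integer solution, which is balanced by Lemma 10, and double it. If $G$ has no Petersen minor, the result is a sum of cycles [1]. These cycles form a cover of cost at most $14L\le28\,\mathrm{CR}$, and Theorem 1 gives the following.

**Theorem 3.** *Consider unit connections in a network with symmetric positive costs and no Petersen minor, for example a planar network. Nonbifurcated FIPP against single arc failures, and twin protection against single link failures, have solutions with shortest primaries that cost $O(\mathrm{CR})$.*

## 6. FUTURE RESEARCH

Our model leaves out two features that deserve further study.

First, we would like a comparable bound for nonbifurcated protection against link failures with one backup path. The example in Section 2.1 shows that some primaries must then leave their shortest paths. This creates new conflicts between connections, and it destroys the property of primaries on which Sections 3 and 4 rely.

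Second, we have assumed equal volumes. If there are $v$ different volumes, each can be treated separately, and the bounds of Theorems 2 and 3 are multiplied by $v$.

Some dependence on the volumes is unavoidable, for the same reason as the logarithmic integrality gap of local restoration in [5]. Take a complete binary tree of height $h$ with edges of negligible cost, and join every leaf to the root by a link of cost 1. Across each tree edge with $2^i$ leaves below it, place a connection of volume $2^i$ directed towards the root.

Complete rerouting needs one unit on each leaf link. Without splitting, at least $2^{h-i}$ leaf links need capacity at least $2^i$ for every $i<h$, which costs at least $h2^{h-1}$. For arbitrary volumes, an approximation algorithm must therefore use a stronger lower bound than $\mathrm{CR}$ to achieve a sublogarithmic ratio.

## 7. CONCLUSION

In this article we converted cycle protection of shortest-path loads into failure-independent protection of whole connections, at a constant-factor loss. The conversion uses one backup path for arc failures and two for link failures. For unit connections and symmetric costs, the resulting capacity cost is within $O(\log\log n)$ of complete rerouting in every network, and within a constant in planar networks. In these settings, shortest primaries, unsplit traffic and a fixed reaction to failures can be had together at a small asymptotic price.
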